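# THE DESCENT ASSUMPTION OF THE CAUTIOUS PROJECTION BFGS ALGORITHM FORCES CONVEX LEVEL SETS FOR MORSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The cautious projection BFGS algorithm of Yuan, Zhao and Yu replaces a doubtful step by a step along the gradient difference. Its analysis for nonconvex problems assumes that this replacement lowers the objective. We ask which objectives have this property for all starting points and matrices. Let $f$ be a $C^2$ function of $n\ge2$ variables, and let $S$ be a compact component of a regular sublevel set on which all critical points are nondegenerate. For Wolfe steps along which $f$ does not rise above its current value, we prove that the property holds on $S$ for some parameters if and only if $S$ is convex and $e^{\Lambda f}$ is strongly convex on $S$ for some $\Lambda>0$. In that case the unmodified BFGS method already converges within $S$. Otherwise, for all parameters, there is an open set of data at which every such step causes a projection that raises $f$. The assumption cannot be deleted: with a positive tuning exponent, the algorithm diverges from all sufficiently distant points on every strongly convex function with Lipschitz gradient. One extra acceptance test gives $\liminf\|g_j\|=0$ for every $C^1$ function with a bounded level set.

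**Key words** cautious BFGS; projection technique; descent assumption; level set curvature; global convergence

**2020 MR Subject Classification** 90C30; 90C26; 90C53; 65K05

## 1 Introduction

Consider the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. Write $g_j=g(x_j)$. The BFGS method searches along $d_j=-B_j^{-1}g_j$ for a trial step $p_j=t_jd_j$ that meets the weak Wolfe-Powell (WWP) conditions
$$f(x_j+p_j)\le f(x_j)+\zeta_1g_j^Tp_j,\qquad g(x_j+p_j)^Tp_j\ge\zeta_2g_j^Tp_j,\tag{1.2}$$
where $0<\zeta_1<1/2$ and $\zeta_1<\zeta_2<1$. With $s_j=p_j$ and $y_j=g(x_j+p_j)-g_j$, it sets $x_{j+1}=x_j+s_j$ and
$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{s_j^Ty_j}.\tag{1.3}$$

Powell [2] proved global convergence for smooth convex functions, and Byrd and Nocedal [3] gave the analysis its standard form. Without convexity the method can fail, as the examples of Dai [4], Mascarenhas [5] and Diao [6] show. Li and Fukushima [7] restored convergence by skipping some updates. Safeguarded methods that need no Lipschitz gradient appear in [11] and, with limited memory, in [12].

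The projection methods [8–10] change the step itself. The version we study is the cautious projection BFGS algorithm (CPBFGS) of Yuan, Zhao and Yu [1]. When a sufficient descent test fails, it takes for $s_j$ a positive multiple of $y_j$. This makes $s_j^Ty_j$ positive, but the line search has never examined the new point. Accordingly, [1, Assumption 3.3] requires of $f$ that some step-size makes the new point satisfy an Armijo inequality. We know of no earlier study of which nonconvex functions meet this requirement.

**Our Contributions** The main results are the following.

⋆ We characterize the requirement for $C^2$ functions of $n\ge2$ variables with nondegenerate critical points, on a compact component of a regular sublevel set. For step-sizes that cross no point above the current value, it can hold for all starting data only if $f$ is an increasing transform of a strongly convex function. The converse holds for suitable parameters (Theorem 3.6).

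⋆ If the whole sublevel set has one critical point, the restriction on step-sizes is unnecessary (Corollary 3.7). With the restriction, failure is open and dense among coercive $C^1$ functions that are not quasiconvex (Corollary 3.8).

⋆ For non-radial analytic functions with finitely many critical points, the requirement implies an explicit curvature bound whose constant is sharp (Theorem 3.9).

⋆ For a positive tuning exponent, CPBFGS diverges from distant starting points on every strongly convex function with Lipschitz gradient (Theorem 3.10).

⋆ A guarded version satisfies $\liminf\|g_j\|=0$ for every $C^1$ function with a bounded level set (Theorem 3.12).

The proofs use three classical ideas: convexification by an increasing transform [13], the straightness of gradient lines when $\|g\|$ is constant on level surfaces [14], and the potential function of [3].

## 2 Motivation and Background of the Problem

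Fix $0<\rho<\mu$, $M>0$ and a tuning exponent $\alpha\ge0$. The sufficient descent test of [1] is
$$-g_j^Tp_j\ge\rho\|g_j\|^\alpha\|p_j\|^2.\tag{2.1}$$
When it fails, the step is replaced by the projected step
$$s_j=\theta_jy_j,\qquad \theta_j=\frac{P_j}{\|y_j\|^2},\qquad P_j=\mu\|g_j\|^\alpha\|p_j\|^2+g_j^Tp_j.\tag{2.2}$$
Here $y_j\ne0$ by (1.2), and
$$(\mu-\rho)\|g_j\|^\alpha\|p_j\|^2<P_j<\mu\|g_j\|^\alpha\|p_j\|^2.\tag{2.3}$$
The *descent assumption* asks that the projected step satisfy
$$f(x_j+s_j)\le f(x_j)+\zeta_1g_j^Tp_j.\tag{2.4}$$
Algorithm 1 without step 3 is CPBFGS. With step 3 we call it *guarded* CPBFGS.

---
**Algorithm 1** CPBFGS and its guarded version

**Initialization** Take $x_0\in\mathbb R^n$, a positive definite $B_0$, and $j=0$.

**While** $g_j\ne0$ **do**

1. Compute $d_j$, a WWP step $p_j=t_jd_j$, and $y_j=g(x_j+p_j)-g_j$.
2. If (2.1) holds, put $s_j=p_j$. Otherwise define $s_j$ by (2.2).
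3. (Guard) If both (2.1) and (2.4) fail, put $x_{j+1}=x_j+p_j$ and $B_{j+1}=B_j$, and go to step 5.
4. Put $x_{j+1}=x_j+s_j$. If $\|g_j\|^\alpha\le\|y_j\|/\|p_j\|\le M\|g_j\|^{-\alpha}$, apply (1.3). Otherwise put $B_{j+1}=B_j$.
5. Increase $j$ by one.

**End while**

---

A *state* is a pair $(x,d)$ with $g(x)^Td<0$. Every state arises as $d=-B^{-1}g(x)$ for some positive definite $B$, so it can occur at the first iteration.

A step-size $t$ is *admissible* if $p=td$ satisfies (1.2) and $f(x+t'd)\le f(x)$ for all $0\le t'\le t$. Admissible step-sizes exist when $f$ is bounded below on the ray, or rises above $f(x)$ on it. Indeed, the usual existence proof finds a WWP step before the first crossing of the Armijo line.

A state is *blocked* if, for every admissible step-size, (2.1) fails and the projected point has a value strictly above $f(x)$.

We read the descent assumption as a hypothesis on $f$, valid for all starting data. A blocked state violates it whether (2.4) is demanded of every WWP step-size or only of one admissible step-size. Individual runs are treated in Section 3.2.

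Blocked states are never isolated. Below, functions are compared in the distance $\sup(|f-\tilde f|+\|\nabla f-\nabla\tilde f\|)$.

**Lemma 2.1** Let $f\in C^1(\mathbb R^n)$, let $(x,d)$ be blocked, and suppose that $f(x+Td)>f(x)$ for some $T>0$. Then $(\tilde x,\tilde d)$ is blocked for $\tilde f$ whenever $(\tilde f,\tilde x,\tilde d)$ is close enough to $(f,x,d)$.

**Proof** Suppose that unblocked triples converge to $(f,x,d)$. Choose for each an admissible step-size $t_i$ showing that it is unblocked. Eventually $t_i<T$, so we may assume that $t_i\to t$. The inequality $g(x+td)^Td\ge\zeta_2g(x)^Td$ passes to the limit and excludes $t=0$. The other conditions are closed as well, so $t$ is admissible for $(f,x,d)$.

For this $t$, (2.1) fails strictly and the projection raises $f$ strictly. By continuity the same is true for large $i$, a contradiction. □

Let $\vartheta_j$ be the angle between $p_j$ and $-g_j$, so that $\cos\vartheta_j\ge1/\operatorname{cond}B_j$. Put $\psi(B)=\operatorname{tr}B-\ln\det B\ge n$. We need two standard facts.

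**Lemma 2.2** (i) Let $f\in C^1$, and let the points $x_j$ and $x_j+p_j$ lie in a compact set. Suppose that (1.2) holds, that $f(x_{j+1})\le f(x_j)+\zeta_1g_j^Tp_j$, and that $\inf\|g_j\|>0$. Then $\cos\vartheta_j\to0$.

(ii) (Byrd and Nocedal [3]) If (1.3) is applied with $s_j=p_j$, then
$$\psi(B_{j+1})\le\psi(B_j)+\frac{\|y_j\|^2}{y_j^Tp_j}-\ln\frac{y_j^Tp_j}{\|p_j\|^2}+\ln\cos^2\vartheta_j.\tag{2.5}$$

**Proof** (i) Summation gives $g_j^Tp_j\to0$. If $\cos\vartheta_j$ is bounded away from zero on a subsequence, then $p_j\to0$ there, and $y_j\to0$ by uniform continuity. This contradicts $\|y_j\|\ge(1-\zeta_2)\|g_j\|\cos\vartheta_j$, which follows from (1.2).

(ii) Use the trace and determinant formulas for (1.3), together with $\ln z\le z$ for $z=\|B_jp_j\|^2/p_j^TB_jp_j$. □

## 3 Descent and Global Convergence of CPBFGS

### 3.1 Functions that satisfy the descent assumption

**Assumption 3.1** We have $n\ge2$ and $f\in C^2(\mathbb R^n)$. The set $S$ is a compact connected component of $\{f\le c_0\}$. It contains finitely many critical points, none of them on the level $c_0$.

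**Assumption 3.2** The Hessian $A(x)=\nabla^2f(x)$ is nonsingular at every critical point in $S$.

Where $g(x)\ne0$, define the continuous functions
$$\lambda(x)=\min\{u^TA(x)u\mid \|u\|=1,\ g(x)^Tu=0\},\qquad r(x)=(1-\zeta_2)\rho\|g(x)\|^\alpha,$$
and put $\nu=g/\|g\|$ and $\kappa=\lambda/\|g\|$. Thus $\kappa$ is the least principal curvature of the level surface.

Under Assumption 3.1, $S$ is a connected manifold with boundary. Its interior $\Omega=\{x\in S\mid f(x)<c_0\}$ is connected and dense in $S$. Since $n\ge2$, the set $\Omega'$ of noncritical points of $\Omega$ is also connected. Define the open sets
$$U=\{x\in\Omega'\mid\lambda(x)>0\},\qquad V=\{x\in U\mid\lambda(x)<r(x)\}.$$
The set $U$ is nonempty. Indeed, a smallest ball containing $S$ touches $S$ at a boundary point where $\kappa>0$, and nearby interior points belong to $U$.

The first lemma rests on a symmetry. For a nearly tangent direction $u$, the vector $y$ is nearly parallel to $Au$, and $g^TAu$ changes sign with $u$.

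**Lemma 3.3** Let $f\in C^2$, $g(x)\ne0$ and $0<\lambda(x)<r(x)$. If no state at $x$ is blocked, then $g(x)$ is an eigenvector of $A(x)$.

**Proof** Write $g=g(x)$ and $A=A(x)$. The unit vectors $u\perp g$ with $0<u^TAu<r(x)$ form a nonempty, symmetric, relatively open subset of the unit sphere of $g^\perp$. They therefore span $g^\perp$. If $g$ is not an eigenvector, one of them satisfies $g^TAu>0$.

Put $d=u-\varepsilon g/\|g\|^2$, so that $g^Td=-\varepsilon$ and $\|d\|\ge1$. For each small $t_0>0$ we have $f(x+t_0u)>f(x)$, and hence $f(x+t_0d)>f(x)$ for all small $\varepsilon$. Thus the admissible step-sizes $t$ tend to zero uniformly as $\varepsilon\downarrow0$. Uniformly over them,
$$y=t\,(Au+o(1)).$$
The second condition in (1.2) reads $y^Td\ge(1-\zeta_2)\varepsilon$. For small $\varepsilon$ it gives
$$\frac{-g^Tp}{\|p\|^2}\le\frac\varepsilon t\le\frac{u^TAu+o(1)}{1-\zeta_2}<\rho\|g\|^\alpha,$$
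so (2.1) fails.

Since $Au\ne0$, (2.3) shows that $\theta$ is positive and bounded. Hence $s=\theta y\to0$, and
$$f(x+s)-f(x)=\|s\|\left(\frac{g^TAu}{\|Au\|}+o(1)\right)>0.$$
So $(x,d)$ is blocked for small $\varepsilon$, a contradiction. □

**Lemma 3.4** Let $f\in C^2$, and suppose that $g$ is nonzero and is an eigenvector of $A$ throughout an open set. Then the solutions of $\gamma'=-\nu(\gamma)$ in that set are straight. Along any of them on which $\kappa>0$,
$$\frac1{\kappa(\gamma(t))}=\frac1{\kappa(\gamma(0))}-t.\tag{3.1}$$

**Proof** The field $\nu$ is $C^1$, with derivative $W=(I-\nu\nu^T)A/\|g\|$. By hypothesis $W\nu=0$, and $W$ acts on $\nu^\perp$ as $A/\|g\|$. Thus $\nu$ is constant along the solutions, which are therefore straight.

Locally we have $\nu(x-t\nu(x))=\nu(x)$ for small $|t|$. Differentiation in $x$ gives
$$W(x-t\nu(x))\,(I-tW(x))=W(x).$$
Each eigenvalue $k$ on $\nu^\perp$ thus becomes $k/(1-tk)$, and for small $|t|$ their order is preserved. This proves (3.1) locally, and hence along the whole solution. □

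Next consider the pointwise condition
$$u\ne0,\quad g(x)^Tu=0\quad\Longrightarrow\quad u^TA(x)u>0.\tag{3.2}$$

**Lemma 3.5** Let Assumption 3.1 hold.

(i) If (3.2) holds on $\Omega$, then $S$ is convex, $f$ is quasiconvex on $S$, and $S$ contains exactly one critical point.

(ii) Condition (3.2) holds on $S$ if and only if $\nabla^2e^{\Lambda f}\succ0$ on $S$ for some $\Lambda>0$.

**Proof** (i) By (3.2), $f$ has no interior maximum on a nontrivial segment in $\Omega$. So on such a segment, $f$ is bounded by its values at the endpoints. The set of pairs $(x,x')\in\Omega^2$ with $[x,x']\subset\Omega$ is therefore closed in $\Omega^2$. It is also open and nonempty, so it equals $\Omega^2$. This gives convexity and quasiconvexity on $\Omega$, and then on its closure $S$.

The minimizer of $f$ on $S$ is critical, and by (3.2) every critical point is a strict local minimizer. Two of them would produce an interior maximum on the segment joining them.

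(ii) We have $\nabla^2e^{\Lambda f}=\Lambda e^{\Lambda f}(A+\Lambda gg^T)$, which proves the "if" part. Conversely, the pairs $(x,u)$ with $x\in S$, $\|u\|=1$ and $u^TA(x)u\le0$ form a compact set. By (3.2), $(g(x)^Tu)^2$ is bounded away from zero on it. Any large $\Lambda$ then works. □

We can now prove the main result.

**Theorem 3.6** Let Assumptions 3.1–3.2 hold, and fix $\alpha$, $\zeta_1$ and $\zeta_2$. The following statements are equivalent.

(a) For some $0<\rho<\mu$, no state with $x\in S$ is blocked.

(b) $S$ is convex, and $\nabla^2e^{\Lambda f}\succ0$ on $S$ for some $\Lambda>0$.

(c) For all sufficiently small $\rho$, the test (2.1) holds whenever $x,x+p\in S$ and $f(x+p)\le f(x)$.

If they hold, $S$ contains a single critical point $x^*$. Moreover, every run of the unmodified BFGS method with WWP steps that stays in $S$ reaches or converges to $x^*$.

If they fail, then for every $0<\rho<\mu$ the blocked starting data $(x_0,B_0)$ with $x_0\in S$ contain a nonempty open set.

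**Proof** (a)⇒(b). By Lemma 3.3, $g$ is an eigenvector of $A$ throughout $V$. Put
$$Z=\{z\in\overline U\mid g(z)\ne0,\ \lambda(z)=0\}.$$
We show that $Z$ is empty, in three steps.

*Step 1: $A$ is singular on $Z$.* Let $z\in Z$, and take $x_i\in U$ with $x_i\to z$. Since $\lambda(x_i)\to0<r(z)$, these points eventually lie in $V$. By continuity, $g(z)$ is an eigenvector of $A(z)$. Hence $g(z)^\perp$ is invariant under $A(z)$, and $\lambda(z)=0$ is an eigenvalue.

*Step 2: the descending gradient flow preserves $Z$.* Choose a closed ball about $z$, of radius $2t_0$, on which $g\ne0$ and $\lambda<r$. Let $\gamma_i$ and $\gamma$ solve $\gamma'=-\nu(\gamma)$ on $[0,t_0]$, starting from $x_i$ and $z$ respectively. For large $i$, the curve $\gamma_i$ stays in this ball and in $\Omega$.

As long as $\kappa(\gamma_i(t))>0$, the curve lies in $V$, and (3.1) gives
$$\kappa(\gamma_i(t))=\frac{\kappa(x_i)}{1-t\kappa(x_i)}\ge\kappa(x_i)>0.$$
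So this formula holds on all of $[0,t_0]$, and $\gamma_i$ lies in $U$. Letting $i\to\infty$, we obtain $\gamma([0,t_0])\subset Z$. Since $Z$ is closed in $\{g\ne0\}$, the entire forward orbit of $z$ under $x'=-g(x)$ lies in $Z$.

*Step 3.* This orbit stays in the compact set $S$, and $\int_0^\infty\|g\|^2dt<\infty$ along it. It therefore accumulates at a critical point. By Step 1 the Hessian there is singular, contrary to Assumption 3.2. Hence $Z$ is empty.

It follows that $U$ is closed in $\Omega'$. As $U$ is also open and nonempty, $U=\Omega'$. Every noncritical point of $S$ then lies in $\overline U$, and has $\lambda>0$ because $Z$ is empty.

Now let $z\in S$ be critical and let $u\ne0$. Since $n\ge2$ and $A(z)$ is nonsingular, there is $w$ with $0\ne A(z)w\perp u$. As $\tau\downarrow0$, the normal $\nu(z+\tau w)$ tends to $A(z)w/\|A(z)w\|$. So the orthogonal projection $u_\tau$ of $u$ onto $g(z+\tau w)^\perp$ tends to $u$. From $u_\tau^TA(z+\tau w)u_\tau>0$ we get $u^TA(z)u\ge0$. Thus $A(z)$ is positive semidefinite, and being nonsingular it is positive definite.

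We have shown that (3.2) holds on $S$, and Lemma 3.5 gives (b).

(b)⇒(c). Let $F=e^{\Lambda f}$ satisfy $\nabla^2F\succeq mI$ on $S$, with $m>0$. For $x$ and $p$ as in (c),
$$0\ge F(x+p)-F(x)\ge\Lambda F(x)\,g(x)^Tp+\tfrac m2\|p\|^2.$$
Therefore
$$-g(x)^Tp\ge m_1\|p\|^2,\qquad m_1=\frac{m}{2\Lambda e^{\Lambda c_0}},\tag{3.3}$$
and (2.1) holds whenever $\rho\max_S\|g\|^\alpha\le m_1$.

(c)⇒(a). Admissible steps exist and remain in $S$, so they pass (2.1).

Suppose now that these statements hold. Lemma 3.5 gives the unique critical point $x^*$, which is the minimizer on $S$. For a BFGS run in $S$, (1.2) and (3.3) give $y_j^Tp_j\ge(1-\zeta_2)m_1\|p_j\|^2$. Also $\|y_j\|\le\|p_j\|\max_S\|A\|$. If $\inf\|g_j\|>0$, Lemma 2.2 yields $\psi(B_j)\to-\infty$, which is impossible. So a subsequence tends to $x^*$. Since $f(x_j)$ decreases, $x_j\to x^*$.

The last assertion follows from Lemma 2.1 and the continuity of $(x,B)\mapsto(x,-B^{-1}g(x))$. □

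**Remark 1** A saddle point, a local maximizer or a second local minimizer in $S$ thus produces blocked states for all parameters. So does a single noncritical point with $\kappa\le0$. The states found in Lemma 3.3 have $g^Ty>0$, so shortening the projected step does not help.

**Remark 2** Apart from continuity, the argument uses only $0<P=O(\|p\|^2)$. It therefore also applies to the earlier rule $P=\gamma\|p\|^2+g(x+p)^Tp$ of [8], as stated in [1, (1.8)], when that rule is used with WWP steps, $\alpha=0$ and $\gamma>\rho$.

Admissibility excludes line searches that jump over higher ground. With only one critical point, this restriction can be removed.

**Corollary 3.7** Let Assumptions 3.1–3.2 hold. Suppose that $S=\{f\le c_0\}$ contains only one critical point and that (b) fails. Then, for all parameters, there is a nonempty open set of data $(x_0,B_0)$, with $x_0\in S$, at which *every* WWP step-size causes a projection that raises $f$.

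**Proof** By Lemma 3.5, (3.2) fails on a nonempty compact subset of $S$. This subset does not contain the minimizer. Let $c$ be the least value of $f$ on it.

The set $S_c=\{f\le c\}$ is connected, because each of its components contains a critical point. It satisfies Assumptions 3.1–3.2. By Lemma 3.5, it is convex and $f$ is quasiconvex on it, but (b) fails on it.

Theorem 3.6 gives an open set of blocked data in $S_c$. Every WWP trial point from these data lies in $S_c$, so its step-size is admissible by quasiconvexity. □

The obstruction also occurs generically in the class $C^1$ considered in [1].

**Corollary 3.8** Fix the parameters and let $n\ge2$. Among coercive functions in $C^1(\mathbb R^n)$ that are not quasiconvex, those having a blocked state form an open and dense set.

**Proof** Openness is Lemma 2.1. For density, choose a segment on which $f$ exceeds both endpoint values. Smooth functions with only nondegenerate critical points are dense in our distance [15, Chapters 2 and 6]. A close approximation $\tilde f$ of this kind is coercive and has the same property on the segment.

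Take a regular value $c_0$ above the maximum of $\tilde f$ on the segment. Let $S$ be the component of $\{\tilde f\le c_0\}$ containing the segment. Then (b) fails, and Theorem 3.6 applies. □

For analytic functions there is a quantitative form, which allows degenerate critical points.

**Theorem 3.9** Let Assumption 3.1 hold. Suppose that $f$ is real analytic on $\mathbb R^n$ and is not a function of the distance to a point. If no state with $x\in S$ is blocked, then
$$\lambda(x)\ge(1-\zeta_2)\rho\|g(x)\|^\alpha\quad\text{at every noncritical point of }S.\tag{3.4}$$

**Proof** Suppose that $V\ne\emptyset$. By Lemma 3.3, the analytic functions $(Ag)_ig_k-(Ag)_kg_i$ vanish on $V$, and hence everywhere. By Lemma 3.4, all gradient lines are straight.

A minimizer $x^*$ of $f$ on $S$ is an isolated critical point, so all nearby descending gradient lines tend to it. Hence $g(x)$ is parallel to $x-x^*$ near $x^*$, and by analyticity everywhere. Then $f$ depends only on $\|x-x^*\|$, contrary to the hypothesis.

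Therefore $V=\emptyset$, that is, $\lambda\ge r$ on $U$. This makes $U$ closed in $\Omega'$, so $U=\Omega'$. Continuity extends (3.4) to the boundary of $S$. □

Example 4.2 below shows that the constant in (3.4) cannot be increased.

### 3.2 Divergence and guarded convergence

The statement of [1, Theorem 3.6] lists only boundedness and continuity hypotheses, although its proof invokes the descent assumption. The next theorem shows that the statement is false without it. Here the fault lies in the length of the projected step.

**Theorem 3.10** Let $\alpha>0$, and let $f$ be strongly convex on $\mathbb R^n$ with $L$-Lipschitz gradient. For each $B_0\succ0$ there are $R,c>0$ with the following property. If $\|x_0\|\ge R$, then for every choice of WWP step-sizes, CPBFGS projects at every iteration and
$$\|x_{j+1}\|\ge c\|x_j\|^{1+\alpha}\ge2\|x_j\|.$$
In particular, $\|g_j\|\to\infty$.

**Proof** By (1.2),
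$$(1-\zeta_2)(-g_j^Tp_j)\le y_j^Tp_j\le L\|p_j\|^2.\tag{3.5}$$
There is $m>0$ with $\|g(x)\|\ge m\|x\|$ for large $\|x\|$. Take $R$ so large that this holds for $\|x\|\ge R$, and that $(mR)^\alpha>\max\{L,\ L/((1-\zeta_2)\rho)\}$.

Suppose that $\|x_j\|\ge R$ and $B_j=B_0$. Then (2.1) fails by (3.5). Also $\|y_j\|<\|g_j\|^\alpha\|p_j\|$, so $B_{j+1}=B_0$. Moreover, (3.5) gives $\|p_j\|\ge(1-\zeta_2)\|g_j\|/(L\operatorname{cond}B_0)$. By (2.3),
$$\|s_j\|=\frac{P_j}{\|y_j\|}\ge\frac{(\mu-\rho)(1-\zeta_2)}{L^2\operatorname{cond}B_0}\,m^{1+\alpha}\|x_j\|^{1+\alpha}=:2c\|x_j\|^{1+\alpha}.$$
Enlarge $R$ so that $cR^\alpha\ge2$. The claim follows by induction from $\|x_{j+1}\|\ge\|s_j\|-\|x_j\|$. □

We finally show that it suffices to enforce (2.4). One point needs care. At a projected iteration, the estimates of [3] concern $s_j$, which is parallel to $y_j$, whereas the proof in [1] applies them to $d_j$. We avoid this step by truncating the potential. For $K\ge1$, put
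$$\phi_K(t)=\max\{t-\ln t,\ K\},\qquad\Psi(B)=\sum_{i=1}^n\phi_K(\lambda_i),$$
where $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $B$. Then $\psi\le\Psi\le\psi+nK$.

**Lemma 3.11** Let $B_+$ be obtained from $B\succ0$ by (1.3) with $s=\theta y\ne0$ and $\theta>0$. If $\phi_K(1/\theta)=K$, then $\Psi(B_+)\le\Psi(B)$.

**Proof** Put $u=y/\|y\|$ and $\Pi=I-uu^T$. The inverse form of (1.3) becomes
$$B_+^{-1}=\Pi B^{-1}\Pi+\theta uu^T.$$
By Cauchy's interlacing theorem, the eigenvalues of $B_+$ are $1/\theta$ and numbers $\beta_i\in[\lambda_i,\lambda_{i+1}]$, for $1\le i<n$.

The function $\phi_K$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Suppose that exactly $k$ of the $\beta_i$ are at most $1$. Then $\phi_K(\beta_i)\le\phi_K(\lambda_i)$ for $i\le k$, and $\phi_K(\beta_i)\le\phi_K(\lambda_{i+1})$ for $i>k$. Finally, $\phi_K(1/\theta)=K\le\phi_K(\lambda_{k+1})$. Adding these inequalities proves the lemma. □

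**Theorem 3.12** Let $f\in C^1(\mathbb R^n)$, and let $\{f\le f(x_0)\}$ be bounded. Then guarded CPBFGS either stops at a critical point or satisfies
$$\liminf_{j\to\infty}\|g_j\|=0.$$
The same holds for every run of CPBFGS on which all projected steps satisfy (2.4).

**Proof** A run of the second kind never activates the guard, so the first statement implies the second.

Suppose that the run is infinite and that $\|g_j\|\ge\epsilon>0$ for all $j$. Every iteration satisfies $f(x_{j+1})\le f(x_j)+\zeta_1g_j^Tp_j$. Hence the gradients are bounded, and Lemma 2.2(i) gives $\cos\vartheta_j\to0$. Whenever $B_j$ is updated,
$$\epsilon^\alpha\le\|y_j\|/\|p_j\|\le M\epsilon^{-\alpha}.\tag{3.6}$$
There are two kinds of update.

**Case (i)** The step is projected. By (2.3) and (3.6), $\theta_j$ lies in a fixed compact subset of $(0,\infty)$. Choose $K$ so that $\phi_K(1/\theta)=K$ on that set. Lemma 3.11 gives $\Psi(B_{j+1})\le\Psi(B_j)$.

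**Case (ii)** The test (2.1) holds. Then $y_j^Tp_j\ge(1-\zeta_2)\rho\epsilon^\alpha\|p_j\|^2$. By (2.5) and (3.6), there is a constant $C$ such that
$$\Psi(B_{j+1})\le\Psi(B_j)+nK+C+\ln\cos^2\vartheta_j.$$
For large $j$, the right side is less than $\Psi(B_j)$.

Thus $\Psi(B_j)$ is eventually nonincreasing, and $\operatorname{cond}B_j$ is bounded. This contradicts $\cos\vartheta_j\to0$. □

## 4 Examples

All examples are exact calculations. The experiments in [1] use $\zeta_1=0.2$ and $\zeta_2=0.85$. Their first variant has $(\rho,\mu)=(5,6)$, with $\alpha=0.1$ when $\|g\|>1$. Their second has $(\rho,\mu,\alpha)=(13,15,0)$.

**Example 4.1 (Rosenbrock's function)** The function $f(a,b)=100(b-a^2)^2+(1-a)^2$ is coercive and has one critical point, which is nondegenerate. The usual starting point $(-1.2,1)$ has value $24.2$. Its sublevel set is not convex, since $f(1,1)=0$, $f(-1,1)=4$ and $f(0,1)=101$. By Corollary 3.7, the descent assumption fails on this set for all parameters, however the WWP step-size is chosen.

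**Example 4.2 (Quadratics and sharpness)** Let $f=\frac12x^TAx$, where $A\succ0$ is not a multiple of $I$, and let $\alpha=0$. Then blocked states exist if and only if
$$\lambda_{\min}(A)<(1-\zeta_2)\rho.$$
Under this inequality, (3.4) fails at any eigenvector $x$ for the largest eigenvalue, so Theorem 3.9 gives a blocked state. Otherwise the smallest WWP step-size, $t=(1-\zeta_2)(-g^Td)/d^TAd$, always passes (2.1).

For a concrete state, use the second variant with
$$A=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad x_0=\begin{pmatrix}-1\\1/4\end{pmatrix},\qquad B_0=\begin{pmatrix}2&-3\\-3&5\end{pmatrix}.$$
Then $d_0=(2,1)^T$, and the WWP step-sizes fill the interval $[3/160,\,1/5]$. All of them fail (2.1), since $1/(5t)<13$. With $w=(75t-1)/10>0$, the projected step is $w(1,2)^T$. It raises $f$ by $w+\frac{17}2w^2$.

**Example 4.3 (Divergence with the tested parameters)** Let $f=\frac12\|x\|^2$ and $B_0=I$, and use exact line searches. Then $x_j$ remains an eigenvector of $B_j$, and $p_j=y_j=-x_j$. Whenever $\rho\|x_j\|^\alpha>1$, formula (2.2) gives
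$$x_{j+1}=(2-\mu\|x_j\|^\alpha)\,x_j.$$
With the formulas as printed in [1], the first variant therefore diverges whenever $\|x_0\|>1$. The second gives $x_{j+1}=-13x_j$ and diverges from every $x_0\ne0$.

**Example 4.4 (Nondegeneracy is needed)** Let $\alpha>1$, and let $f=\frac12(\|x\|-1)^2$, smoothed near the origin. Let $S$ be the nonconvex shell $|\,\|x\|-1|\le h_0$, with $h_0$ small. We check that no state in $S$ is blocked.

If $\|x\|=1+h$ with $h>0$, every admissible step has $\|x+p\|\le\|x\|$. Hence $-g^Tp\ge h\|p\|^2/3$, and (2.1) holds.

If $\|x\|=1-h$ with $h>0$, take the step that ends on the unit sphere. It satisfies $-g^Tp\le h^2$ and $\|p\|^2\le2h$, and it is admissible. If it fails (2.1), the projected step points radially outward and has length at most $2\mu h^\alpha<2h$. It therefore lowers $f$.

So Theorem 3.6 does not extend to functions with arbitrary critical sets.

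## 5 Conclusions

For $C^2$ functions of at least two variables with nondegenerate critical points, the descent assumption of CPBFGS is a convexity assumption. On a compact component of a regular sublevel set, with admissible step-sizes, it can hold for all starting data exactly when $e^{\Lambda f}$ is strongly convex on that component and the component is convex. There the unmodified BFGS method already converges. Without the assumption the algorithm can diverge on a convex quadratic. Testing (2.4), at the cost of one function value per projection, restores $\liminf\|g_j\|=0$ for $C^1$ functions with a bounded level set.

One case remains open. When $f$ has several critical points, we do not know whether a line search that jumps over higher ground can always find a descending projection on some function that fails condition (b).
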